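\documentclass[conference,letterpaper,11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\def\F{\mathbb{F}}
\def\aL{\alpha_{\mathrm{lin}}}
\def\TL{\Theta_{\mathrm{lin}}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{defin}{Definition}
\newtheorem{remark}{Remark}

\begin{document}
\title{Linear Independence Numbers\\ of Powers of Cayley Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $G$ be a Cayley graph on the additive group of $\F_q$, and let $m_n$ be the largest dimension of a linear zero-error code of length $n$ for $G$. Guruswami and Riazanov studied the linear Shannon capacity $\lim q^{m_n/n}$. We ask which sequences $(m_n)$ occur. Concatenation gives $m_{a+b}\ge m_a+m_b$, and shortening gives $m_n\le m_{n-1}+1$. We prove that the first $L$ terms obey no other constraint, over every field of size at least $2^{cL^{14}}$, where $c$ is an absolute constant. In particular, a graph can have linear Shannon capacity $q^{1-o(1)}$ and no nonzero linear code of length up to $(\log q)^{1/15}$.

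\smallskip
Over suitable extension fields, we realize an entire infinite sequence obeying the two inequalities whenever it eventually equals $\lfloor Rn\rfloor$ for a rational $0<R<1$. For each prime $p\ge7$ we also give an explicit graph on $\F_{p^{36}}$ whose linear Shannon capacity is attained at no length. Together, these results determine the possible sets of lengths at which the linear Shannon capacity is attained.
\end{abstract}

\section{Introduction}

Let $S\subseteq\F_q\setminus\{0\}$ satisfy $S=-S$, and put $S_0=S\cup\{0\}$. The Cayley graph $G=\Gamma(\F_q,S)$ joins two field elements when their difference is in $S$. Its strong power $G^n$ joins two distinct words when their difference is in $S_0^n$. The independent sets of $G^n$ are the zero-error codes for a channel that can confuse adjacent letters, and their growth is measured by the Shannon capacity $\Theta(G)=\sup_n\alpha(G^n)^{1/n}$~\cite{Shannon}.

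A subspace $C\subseteq\F_q^n$ is independent exactly when $C\cap S_0^n=\{0\}$. Write $\aL(G^n)$ for the largest size of such a subspace, with the zero subspace allowed. Guruswami and Riazanov~\cite{GR} observed that these numbers are supermultiplicative and defined the linear Shannon capacity $\TL(G)=\sup_n\aL(G^n)^{1/n}$. They used the polynomial method to prove
\begin{equation}\label{eq:GR}
\TL(G)\le q^{1-|S|/(q-1)},
\end{equation}
which Calderbank et al.~\cite{CFGLS} had earlier derived from a theorem of Jamison.

Wherever $\TL(G)$ is determined in~\cite{GR}, a code of length two attains it. One might expect the linear independence numbers to be rigid in general. They are all powers of $q$, and an independent subspace has to avoid every dilate of $S_0^n$ at once. In this paper we ask which sequences $\aL(G),\aL(G^2),\dots$ are possible. To our knowledge, this question has not been considered before.

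Our main result (Theorem~\ref{thm:main}) answers it for the first $L$ terms, over every field with $q\ge2^{cL^{14}}$, including prime fields. Any sequence of powers of $q$ that is consistent with concatenating and shortening codes occurs exactly. Consequently the first nonzero linear code can be delayed beyond length $(\log q)^{1/15}$ while $\TL(G)=q^{1-o(1)}$. The bound~\eqref{eq:GR} shows that such a delay is always $O(\log q)$, so this is best possible up to the exponent of the logarithm.

We then turn to all lengths simultaneously, now choosing the field to suit the construction. Theorem~\ref{thm:all} realizes every consistent infinite sequence whose exponents eventually equal $\lfloor Rn\rfloor$, for a rational $0<R<1$. Theorem~\ref{thm:never} shows that other tails occur: it gives graphs with $\aL(G^n)\le\TL(G)^n/\sqrt n$ for all $n$. The two theorems yield a classification of the sets of lengths that attain $\TL(G)$ (Corollary~\ref{cor:attain}).

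The closest earlier work concerns unrestricted codes. Alon and Lubetzky~\cite{AL} showed that the first $k-1$ independence numbers of an $N$-vertex graph can miss its capacity by a factor $N^{(1-o(1))/k}$. Chen et al.~\cite{Chen} recently raised this to $N^{1/2-\varepsilon}$ for every fixed $k$. They also realized every additively closed set as the set of attaining lengths, prescribed initial terms that lie within a constant factor of $\Theta(G)^n$, and found graphs for which $\alpha(G^n)/\Theta(G)^n$ decays polynomially. See~\cite{LS} for earlier examples of unattained capacities. These results do not address $\aL$, and our upper bounds at short lengths concern linear codes only. Subgroup codes for fraction graphs are studied in~\cite{BPZ}.

Our main tool is a connection set that keeps a given list of codes independent and contains a dilate of every small configuration compatible with them. Its construction uses three classical ideas: dilating into a solution-free Bohr set, as Erd\H{o}s did for sum-free sets~\cite{Erdos}; looking at the first nonvanishing scale, as in Rado's colorings~\cite{Rado}; and proving Kronecker's approximation theorem with a positive kernel~\cite{BJ}.

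We leave open whether $\log_q\TL(G)$ can be irrational, and whether $\TL(G)$ is always attained when $q$ is prime.

\section{Characterization of the first linear independence numbers}

\begin{defin}
A finite or infinite sequence $m_1,m_2,\dots$ of nonnegative integers is \emph{admissible} if, with $m_0=0$,
\[ m_{a+b}\ge m_a+m_b \qquad\text{and}\qquad m_n\le m_{n-1}+1 \]
whenever the terms are defined. Equivalently, the redundancies $r_n=n-m_n$ are nondecreasing and subadditive, with $r_0=0$ and $r_1\le1$.
\end{defin}

For every Cayley graph, $\log_q\aL(G^n)$ is admissible. The first inequality comes from direct sums. For the second, take the codewords whose last coordinate is zero and delete that coordinate.

\begin{thm}[Main]\label{thm:main}
There is an absolute constant $c$ such that the following holds. Let $m_1,\dots,m_L$ be admissible, and let $q\ge2^{cL^{14}}$ be a prime power. Then some Cayley graph $G=\Gamma(\F_q,S)$ satisfies
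\[ \aL(G^n)=q^{m_n}\qquad\text{for all } 1\le n\le L. \]
\end{thm}

We will choose one generic code of each length $n\le L$ and dimension $m_n$. The set $S$ will leave these codes independent and exclude every code of larger dimension.

\subsection{A universal connection set}

Fix a family $\mathcal H$ of matrices over $\F_q$. A set containing $0$ is \emph{free} if no $H\in\mathcal H$ has a nonzero kernel vector with all entries in that set. A vector $\lambda\in\F_q^n$ is \emph{free} if $\{0,\pm\lambda_1,\dots,\pm\lambda_n\}$ is free.

Theorem~\ref{thm:main} needs the next lemma only for $K=\F_q$ and $V=\{0\}$, where the assumptions on $V$ hold trivially. The general form is used in Section~\ref{sec:attain}.

\begin{lem}\label{lem:universal}
There is an absolute constant $c$ with the following property. Let $\mathcal H$ be a nonempty family of at most $L$ matrices over $\F_q$, each with between $1$ and $L$ rows and columns. Let $K$ be a subfield with $[\F_q:K]=k$ and $\log_2|K|\ge c(kL)^{14}$. Let $V$ be a free $K$-subspace of $\F_q$. Suppose that for every $H\in\mathcal H$, with $n$ columns say, and every $i\le n$,
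\begin{equation}\label{eq:noline}
\{Hx: x\in V^n,\ x_i=0\}\ \text{ contains no nonzero $\F_q$-subspace.}
\end{equation}
Then there is a symmetric free set $S_0\supseteq V$ such that every nonzero free vector of length at most $L$ has a nonzero multiple with all entries in $S_0$.
\end{lem}

\begin{IEEEproof}
By the choice of $c$, we may increase $L$ and assume that it exceeds any given absolute constant, while $\log_2|K|\ge(kL)^{14}$. After deleting zero entries and repeating others, it suffices to treat free vectors in $(\F_q^*)^L$.

Let $p$ be the characteristic and $\Tr$ the trace to $\F_p$. Put $\psi(x)=\Tr(x)/p\in\mathbb R/\mathbb Z$, and let $\|x\|$ be the distance from $\psi(x)$ to $0$. Set
\[ h=(kL)^{16},\qquad N=(2h+1)^{L^5},\qquad d=\lceil10L^2\ln N\rceil,\qquad J=2kL. \]
Then $dJ\ln N=O(kL^{13}\ln^2(kL))$, which is at most $(kL)^{14}/4$ for large $L$. Hence
\begin{equation}\label{eq:param}
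N^{dJ}\le|K|^{1/2}\qquad\text{and}\qquad N^{dJ}<e^{h/(2L^2)}.
\end{equation}

\emph{Step 1: row operations.} Let $U\subseteq\F_q^r$ be the $\F_p$-subspace in~\eqref{eq:noline}. Its annihilator under the form $\Tr\langle\cdot,\cdot\rangle$ spans $\F_q^r$ over $\F_q$. Otherwise some $z\ne0$ would be orthogonal to the whole annihilator, giving $\F_qz\subseteq U$. So there is an invertible matrix $Y$ whose rows lie in the annihilator. The matrix $H^{(i)}=YH$ has the same kernel as $H$, and
\begin{equation}\label{eq:killV}
\|ax\|=0\quad\text{for all $x\in V$ and all entries $a$ of $H^{(i)}$ outside column $i$.}
\end{equation}
Let $\mathcal A$ be the set of entries of all the matrices $H^{(i)}$. Then $|\mathcal A|\le L^4$.

\emph{Step 2: a small list of targets.} Let $\mathcal B$ consist of the vectors in $\F_q^L$ whose entries have the form $\sum_{a\in\mathcal A}y_aa$ with integers $|y_a|\le h$. Thus $|\mathcal B|\le N$. The \emph{type} of $\lambda\in(\F_q^*)^L$ is the set $\{\beta\in\mathcal B:\langle\beta,\lambda\rangle=0\}$. A type is the intersection of $\mathcal B$ with the span of $L$ members of $\mathcal B$, so there are at most $N^L$ types.

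For each type $\tau$ of a free vector, fix one free vector $\lambda^\tau\in(\F_q^*)^L$ of that type. Choose $w^\tau\in\F_q^d$ independently and uniformly, and let $P$ be the list of all vectors $\pm\lambda_i^\tau w^\tau$. We claim that with positive probability the following holds.
\begin{itemize}
\item[$(*)$] Let $H^{(i)}$ have $n$ columns. Let each of $z_1,\dots,z_n$ be either zero or taken from $P$, with at least one taken from $P$. Then $\|\sum_ua_uz_{u,b}\|\ge1/4$ for some row $(a_1,\dots,a_n)$ of $H^{(i)}$ and some $b\le d$.
\end{itemize}
Fix the matrix and the positions chosen from the list. Write $z_u=\sum_\tau y_u^\tau w^\tau$, where $y^\tau$ has entries in $\{0,\pm\lambda_1^\tau,\dots,\pm\lambda_L^\tau\}$. Some $y^\tau$ is nonzero, and then $H^{(i)}y^\tau\ne0$ because $\lambda^\tau$ is free. For a suitable row, $\sum_ua_uz_u$ is therefore uniform in $\F_q^d$. A uniform $x\in\F_q$ has $\|x\|<1/4$ with probability at most $\lceil p/2\rceil/p\le2/3$. So $(*)$ fails with probability at most
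\[ L^2(2LN^L+1)^L(2/3)^d\le N^{3L^2}N^{-4L^2}<1. \]
Fix a list $P$ satisfying $(*)$.

\emph{Step 3: scales.} Choose $\theta_1,\dots,\theta_J\in K^d$ independently and uniformly. Call $j$ \emph{good} for $\lambda$ if, for all choices of $\beta_{l,b}\in\mathcal B$,
\[ \sum_{l\le j}\sum_{b\le d}\theta_{l,b}\langle\beta_{l,b},\lambda\rangle=0\quad\Longrightarrow\quad\langle\beta_{j,b},\lambda\rangle=0\ \text{ for all } b. \]
Condition on $\theta_1,\dots,\theta_{j-1}$. A choice that violates the conclusion satisfies the premise with probability at most $1/|K|$. So $j$ fails to be good with conditional probability at most $N^{dJ}/|K|\le|K|^{-1/2}$. The probability that no $j$ is good for $\lambda$ is then at most $|K|^{-J/2}=q^{-L}$. Since $(q-1)^L<q^L$, we can fix the $\theta_j$ so that every $\lambda\in(\F_q^*)^L$ has a good index.

For $y,z\in\F_q^d$, write $y\approx z$ if $\|a(y_b-z_b)\|<1/(4L)$ for all $a\in\mathcal A$ and $b\le d$. Define
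\[ T_j=\{x\in\F_q:\ x\theta_l\approx0\text{ for all }l<j,\ \text{ and }\ x\theta_j\approx z\text{ for some }z\in P\}, \]
and put $S_0=V\cup T_1\cup\dots\cup T_J$. This set is symmetric.

\emph{Step 4: $S_0$ is free.} Let $H\in\mathcal H$, and let $x\in S_0^n$ satisfy $Hx=0$. Suppose some entry $x_i$ lies in some $T_j$, and take such a pair with $j$ minimal. If $x_u\in T_j$, choose $z_u\in P$ with $x_u\theta_j\approx z_u$. Otherwise put $z_u=0$. In the latter case, either $x_u$ lies in a later $T_{j'}$, so that $x_u\theta_j\approx0$, or $x_u\in V$ and $u\ne i$, so that~\eqref{eq:killV} applies to $x_u\theta_{j,b}\in V$. For every row $(a_u)$ of $H^{(i)}$ and every $b$, it follows that
\[ \Big\|\sum_ua_uz_{u,b}\Big\|=\Big\|\sum_ua_u(z_{u,b}-x_u\theta_{j,b})\Big\|<\frac n{4L}\le\frac14. \]
This contradicts $(*)$. Hence $x\in V^n$, and so $x=0$. The argument also applies to the kernel vector $x=0$, and shows that $0\notin T_j$ for every $j$.

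\emph{Step 5: dilates.} Let $\lambda\in(\F_q^*)^L$ be free, with type $\tau$ and good index $j$. For $i\le L$, put $z_{l,i}=0$ when $l<j$, and $z_{j,i}=\lambda_i^\tau w^\tau$. For $t\in\F_q$ let
\[ W(t)=\prod_{l\le j}\ \prod_{b\le d}\ \prod_{i\le L}\ \prod_{a\in\mathcal A}\cos^{2h}\Big(\pi\psi\big(a(t\lambda_i\theta_{l,b}-z_{l,i,b})\big)\Big). \]
With $\mathrm e(\xi)=\exp(2\pi\sqrt{-1}\,\xi)$, we have $\cos^{2h}(\pi\xi)=\sum_{|y|\le h}\gamma_y\mathrm e(y\xi)$, where $\gamma_y=4^{-h}\binom{2h}{h+y}$ and $\gamma_0\ge1/(2h+1)$. So $W(t)$ is a combination, with positive coefficients, of terms
\[ \mathrm e\Big(\psi\Big(t\sum_{l,b}\theta_{l,b}\langle\beta_{l,b},\lambda\rangle-\sum_bw_b^\tau\langle\beta_{j,b},\lambda^\tau\rangle\Big)\Big),\qquad\beta_{l,b}\in\mathcal B. \]
Such a term averages to zero over $t$ unless the first sum vanishes. If it does vanish, each $\beta_{j,b}$ belongs to $\tau$ because $j$ is good. The second sum then vanishes too, and the term equals $1$.

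Thus the average of $W$ is at least $\gamma_0^{L^5dJ}\ge N^{-dJ}$. By~\eqref{eq:param}, some $t$ has $W(t)>e^{-h/(2L^2)}$. Every factor of $W(t)$ is at most $1$. A factor with $\|a(t\lambda_i\theta_{l,b}-z_{l,i,b})\|\ge1/(4L)$ would be at most
\[ \cos^{2h}(\pi/(4L))\le e^{-h\pi^2/(16L^2)}\le e^{-h/(2L^2)}, \]
so there is no such factor. Hence $t\lambda_i\in T_j$ for all $i$, and $t\ne0$ because $0\notin T_j$.
\end{IEEEproof}

\subsection{Generic parity checks}

Call an $L\times L$ matrix $M$ \emph{generic} if, for every $r\le L$, its first $r$ rows map any $r$ nonzero vectors of $\{0,\pm1\}^L$ with pairwise disjoint supports to linearly independent vectors. For uniform $M$, the $r$ images are independent and uniform in $\F_q^r$, so they are linearly dependent with probability at most $r/q$. Therefore $M$ fails to be generic with probability at most $L^2(2L+1)^L/q$.

Fix an admissible sequence $m_1,\dots,m_L$ with $m_1=0$, so that $1\le r_n\le n$. Let $H_n$ be the upper left $r_n\times n$ submatrix of $M$, and take $\mathcal H=\{H_1,\dots,H_L\}$.

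\begin{lem}\label{lem:word}
Let $M$ be generic and $q\ge L(2L+1)^L$. For $n\le L$, every subspace $C\subseteq\F_q^n$ with $\dim C>m_n$ contains a nonzero free vector.
\end{lem}

\begin{IEEEproof}
We use induction on $n$, the case $n=0$ being vacuous. Suppose $C$ has no nonzero free vector. Then each nonzero $x\in C$ satisfies $H_{n'}\Phi x=0$ for some $n'\le L$ and some nonzero $n'\times n$ matrix $\Phi$ whose rows are zero or signed unit vectors. There are at most $L(2L+1)^L\le q$ pairs $(n',\Phi)$. A vector space over $\F_q$ is not a union of $q$ proper subspaces, so a single pair satisfies $H_{n'}\Phi C=0$.

Let $I$ index the nonzero columns of $\Phi$, and let $j=|I|$. These columns have disjoint supports, so $1\le j\le n'$. Hence $r_j\le\min(j,r_{n'})$, and genericity shows that $H_{n'}\Phi$ has rank at least $r_j$. The projection of $C$ to $I$ therefore has dimension at most $j-r_j=m_j$.

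The words of $C$ vanishing on $I$ now form a code of length $n-j$ and dimension greater than $m_n-m_j\ge m_{n-j}$. By induction it contains a nonzero free vector, a contradiction.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
If $m_1=1$, then $m_n=n$ for all $n$, and we take $S=\emptyset$. Otherwise choose a generic $M$, which exists when $c$ is large. Apply Lemma~\ref{lem:universal} with $K=\F_q$ and $V=\{0\}$, and put $S=S_0\setminus\{0\}$.

Since $S_0$ is free, $\ker H_n$ is independent in $G^n$, and its dimension is at least $m_n$. A subspace of dimension greater than $m_n$ contains a nonzero free vector by Lemma~\ref{lem:word}. A nonzero multiple of this vector lies in $S_0^n$, so the subspace is not independent.
\end{IEEEproof}

\begin{cor}\label{cor:delay}
As $q\to\infty$ through prime powers, there are Cayley graphs $G$ on $\F_q$ with $\TL(G)=q^{1-o(1)}$ and $\aL(G^n)=1$ for all $n\le(\log_2q)^{1/15}$. Conversely, for any Cayley graph on $\F_q$, if $\aL(G^k)=1$ then $\TL(G)\le q^{(\ln q)/k}$.
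\end{cor}

\begin{IEEEproof}
Apply Theorem~\ref{thm:main} to $m_n=\max(0,n-k)$, with $k=\lfloor(\log_2q)^{1/15}\rfloor$ and $L=\lfloor(c^{-1}\log_2q)^{1/14}\rfloor$. This gives $\TL(G)\ge q^{1-k/L}$.

Conversely, if $\aL(G^k)=1$, every vector of $(\F_q^*)^k$ is a multiple of a vector in $S^k$. Hence $(q-1)|S|^k\ge(q-1)^k$, and $|S|/(q-1)\ge q^{-1/k}\ge1-(\ln q)/k$. Now use~\eqref{eq:GR}.
\end{IEEEproof}

\begin{remark}
We have not optimized the exponent $14$. The field must, however, be at least exponentially large in $L$. By Corollary~\ref{cor:delay}, the sequence $\max(0,n-k)$ of length $L=2k$ does not occur when $k>2\ln q$.
\end{remark}

\section{Attainment of the linear Shannon capacity}\label{sec:attain}

To control all lengths, we place an additive subgroup $V$ inside $S_0$. An independent set of $G^n$ then meets each coset of $V^n$ at most once, so
\begin{equation}\label{eq:clique}
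\aL(G^n)\le\alpha(G^n)\le(q/|V|)^n.
\end{equation}

\subsection{Graphs with all linear independence numbers prescribed}

\begin{thm}\label{thm:all}
Let $0<R<1$ be rational, and let $(m_n)_{n\ge1}$ be admissible with $m_n=\lfloor Rn\rfloor$ for all large $n$. For every prime $p$ there are a power $q$ of $p$ and a Cayley graph $G$ on $\F_q$ with $\aL(G^n)=q^{m_n}$ for all $n\ge1$ and $\TL(G)=\Theta(G)=q^R$.
\end{thm}

\begin{IEEEproof}
Choose $n_0\ge1$ such that $Rn_0$ is an integer and $m_n=\lfloor Rn\rfloor$ for $n\ge n_0$. Put $L=2n_0$, and choose $k$ so that $\nu=(1-R)k$ is an integer with $\nu\ge L$. Superadditivity gives $m_n\le Rn$ for all $n$. In particular $m_1=0$, and for $n\le L$,
\begin{equation}\label{eq:count}
\nu\le k-1,\qquad n\nu\le r_nk,\qquad(n-1)\nu\le r_n(k-1).
\end{equation}
The last inequality uses $r_n\le\nu$.

Let $K$ be a large finite field of characteristic $p$, and let $\F_q=K(\zeta)$ have degree $k$. Let $V$ be the $K$-span of $1,\zeta,\dots,\zeta^{\nu-1}$, so that $|V|=q^{1-R}$. Choose $M$ uniformly. We show that $V$ satisfies the assumptions of Lemma~\ref{lem:universal} with probability tending to $1$ as $|K|\to\infty$.

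Let $\sigma_1,\dots,\sigma_k$ be the automorphisms of $\F_q$ over $K$, and put $\zeta_s=\sigma_s(\zeta)$. Fix $n\le L$. For a vector $g=(g_1,\dots,g_n)$ of polynomials over $\F_q$ of degree less than $\nu$, define $E_s(g)=\sigma_s(H_n)\,g(\zeta_s)$. We claim that with probability tending to $1$:
\begin{itemize}
\item[(a)] if $E_s(g)=0$ for all $s\le k$, then $g=0$;
\item[(b)] if some $g_i=0$ and $E_s(g)=0$ for all $s\le k-1$, then $g=0$.
\end{itemize}
For fixed $i$, each assertion says that a linear system has full column rank. It involves $n'$ unknown polynomials and $k'$ matrices $\sigma_s(H_n)$, where $(n',k')$ is $(n,k)$ or $(n-1,k-1)$.

First treat the entries of these $k'$ matrices as independent variables. List the first rows of the matrices in order, then the second rows, and so on. By~\eqref{eq:count}, this list contains $n'$ disjoint runs of $\nu$ consecutive rows, and the rows within a run come from distinct matrices. Assign one run to each unknown polynomial, and set its rows equal to the corresponding unit vector. Each polynomial must then vanish at $\nu$ distinct points, so it is zero. Thus some maximal minor is a nonzero polynomial, of degree at most $L\nu$.

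The $k$ conjugates of an element of $\F_q$ are obtained from its $K$-coordinates by an invertible Vandermonde substitution. So the minor is also a nonzero polynomial in the $K$-coordinates of the entries of $M$. By the Schwartz--Zippel lemma it vanishes with probability at most $L\nu/|K|$. A union bound proves the claim for all $n\le L$.

If $g$ has coefficients in $K$, then $E_s(g)=\sigma_s(H_ng(\zeta))$, and the vectors $g(\zeta)$ run over $V^n$. So (a) implies that $V$ is free. Next suppose that the set in~\eqref{eq:noline} contains $\F_qz$ with $z\ne0$. For $0\le j<k$, choose $g^{(j)}$ over $K$ with $g_i^{(j)}=0$ and $H_ng^{(j)}(\zeta)=\zeta^jz$. Write $\rho(X)=\prod_{s<k}(X-\zeta_s)=\sum_j\rho_jX^j$ and $g=\sum_j\rho_jg^{(j)}$. Then $E_s(g)=\rho(\zeta_s)\sigma_s(z)$, which is zero for $s<k$ and nonzero for $s=k$. This contradicts (b), so~\eqref{eq:noline} holds.

For large $K$ we may therefore fix a generic $M$ for which Lemma~\ref{lem:universal} applies to $V$. As in the proof of Theorem~\ref{thm:main}, the resulting graph has $\aL(G^n)=q^{m_n}$ for $n\le L$. Any longer length $n$ is a sum of copies of $n_0$ and one length in $[n_0,2n_0)$. Direct sums then give $\aL(G^n)\ge q^{\lfloor Rn\rfloor}$. The matching upper bound and $\Theta(G)\le q^R$ follow from~\eqref{eq:clique}.
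\end{IEEEproof}

\begin{remark}
Any admissible $m_1,\dots,m_L$ can be combined with any rational $R\in(0,1)$ such that $R\ge\max_{n\le L}m_n/n$. Extend the redundancies by $\max\big(r_{\min(n,L)},\lceil(1-R)n\rceil\big)$, which is a maximum of two nondecreasing subadditive sequences.
\end{remark}

\subsection{Cayley graphs whose linear Shannon capacity is never attained}

\begin{thm}\label{thm:never}
For every prime $p\ge7$ there is an explicit Cayley graph $G$ on $\F_{p^{36}}$ such that, for all $n\ge1$,
\[ p^{14n-O(\sqrt n)}\le\aL(G^n)\le p^{14n}/\sqrt n. \]
Moreover $\TL(G)=\Theta(G)=p^{14}$, and no linear code attains this value.
\end{thm}

We first work with the alphabet $\F_p^4$. Define $f$ on $\F_p$ by $f(0)=0$, $f(\pm1)=-1$, and $f=1$ elsewhere. Let $B$ be the set of $(u,v,s,t)\in\F_p^4$ that satisfy at least one of the following:
\begin{itemize}
\item[(B1)] $s=\pm1$;
\item[(B2)] $(u,v)\ne(0,0)$ and $f(u)\le f(v)$;
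\item[(B3)] $(u,v)=(0,0)$ and $f(s)\le f(t)$.
\end{itemize}
This set is symmetric and contains the subspace $\Delta=\{(u,u,s,s)\}$. Think of $u,v,s,t$ as the values on the left, right, top and bottom sides of a square. The first lemma below will supply long codes, and the second will limit their size.

\begin{lem}\label{lem:grid}
Let $(u_{ij},v_{ij},s_{ij},t_{ij})\in B$ for $1\le i,j\le N$. Suppose that $v_{ij}=u_{i,j+1}$ for $j<N$, that $t_{ij}=s_{i+1,j}$ for $i<N$, and that $u_{i1}=v_{iN}=s_{1j}=t_{Nj}=0$. Then all the values are zero.
\end{lem}

\begin{IEEEproof}
Suppose $f(s_{ij})\ge0$ throughout row $i$, as is the case for $i=1$. Then (B1) fails in that row, so $f(u_{ij})\le f(v_{ij})$ for every $j$. The row starts and ends with $0$, and $f$ vanishes only at $0$, so all its $u_{ij}$ and $v_{ij}$ are zero. Hence (B3) holds and $f(s_{ij})\le f(t_{ij})$, which gives the hypothesis for the next row. By induction these conclusions hold in every row. So $f$ is nondecreasing down each column, and each column also starts and ends with $0$.
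\end{IEEEproof}

\begin{lem}\label{lem:two}
For $j=1,2$, let $\phi_j=(u_j,v_j,s_j,t_j)$ be a linear map from $\F_p^2$ to $\F_p^4$ with $\phi_j(a,b)\in(0,a,0,b)+\Delta$ for all $(a,b)$. Then some $(a,b)\ne(0,0)$ has both $\phi_1(a,b)\in B$ and $\phi_2(a,b)\in B$.
\end{lem}

\begin{IEEEproof}
Suppose not. Note that $v\notin\{0,\pm1\}$ implies (B2). If the forms $v_1,v_2$ are both nonzero, the six lines $v_j\in\{0,\pm1\}$ miss a point because $6p<p^2$. That point is nonzero, a contradiction. So we may assume $v_2=0$, and thus $u_2=-a$.

On the line $a=1$ we have $\phi_2\in B$ by (B2). Hence $\phi_1\notin B$ there, so $v_1\in\{0,\pm1\}$ and $s_1\ne1$ along the whole line. An affine function on a line that omits a value is constant. Therefore $s_1$ is a multiple of $a$, and $v_1=\epsilon a$ with $\epsilon\in\{0,\pm1\}$. We have $\epsilon\ne0$, since otherwise $\phi_1$ would satisfy (B2) on this line just as $\phi_2$ does.

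On the line $a=2$ we now have $v_1=\pm2$, so $\phi_1\in B$. Hence $s_2\ne1$ along this line, and $s_2$ is a multiple of $a$ as well. But then $\phi_1(0,2)=\phi_2(0,2)=(0,0,0,2)$, which satisfies (B3).
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:never}]
Let $K=\F_{p^4}$, let $\F_q=K(\zeta)$ have degree $9$, and let $\tr$ be the trace from $\F_q$ to $K$. The $K$-linear map
\[ F(x)=\big(\tr(x),\ \tr(\zeta x),\ \tr(\zeta^4x),\ \tr(\zeta^6x)\big) \]
is onto $K^4$. Regard $B$ as a subset of $K^4$, and put $S_0=F^{-1}(B)$. This set contains the subgroup $V=F^{-1}(\Delta)$, which has index $p^{14}$. So $\Theta(G)\le p^{14}$ by~\eqref{eq:clique}.

\emph{Upper bound.} Let $C\subseteq\F_q^n$ be an independent subspace. Then $C\cap V^n=\{0\}$, and $Q=\F_q^n/(C+V^n)$ has order $p^{14n}/|C|$. Choose an $\F_p$-linear map $g:\F_p^2\to\F_q$ with $F(g(a,b))=(0,a,0,b)$. Each coordinate $i$ gives a homomorphism $\F_p^2\to Q$ that sends $(a,b)$ to the class of $g(a,b)e_i$.

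Suppose two coordinates $i\ne j$ give the same homomorphism. Then there is a unique $x=x(a,b)\in C$ congruent to $g(a,b)(e_i-e_j)$ modulo $V^n$, and it is $\F_p$-linear in $(a,b)$. Lemma~\ref{lem:two}, applied to $F(x_i)$ and $F(-x_j)$, gives $(a,b)\ne(0,0)$ with $x_i,x_j\in S_0$. The other entries of $x$ lie in $V\subseteq S_0$, and $x\ne0$ because $F(x_i)\notin\Delta$. This contradicts independence. The $n$ homomorphisms are thus distinct, so $n\le|Q|^2$, as required.

\emph{Lower bound.} Let $n=4N^2$, and index the coordinates as $x_{ijl}$ with $1\le i,j\le N$ and $l\in\mathbb Z/4$. Let $\omega_l=\omega^{p^l}$ be a normal basis of $K$ over $\F_p$. The matrix $(\omega_{l+e})_{e,l}$ is the Moore matrix of a basis, so
\[ X_{ij}^{(e)}=\sum_l\omega_{l+e}\,x_{ijl}\qquad(e=0,1,2,3) \]
is an invertible change of variables defined over $K$. Let $C_1$ be the $\F_q$-subspace given by
\begin{gather*}
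X_{i,j+1}^{(0)}=\zeta X_{ij}^{(1)}\quad(j<N),\qquad X_{i+1,j}^{(2)}=\zeta^2X_{ij}^{(3)}\quad(i<N),\\
X_{i1}^{(0)}=X_{iN}^{(1)}=X_{1j}^{(2)}=X_{Nj}^{(3)}=0.
\end{gather*}

Let $x\in C_1\cap S_0^n$, and write $F(x_{ijl})=(u_{ijl},v_{ijl},s_{ijl},t_{ijl})\in B$. Apply $\tr$ to the first equation and to $\zeta^4$ times the second. Since all the values lie in $\F_p$, we may compare coefficients in the normal basis. This gives
\[ u_{i,j+1,l+1}=v_{ijl},\qquad s_{i+1,j,l+1}=t_{ijl}. \]
The boundary equations likewise give $u_{i1l}=v_{iNl}=s_{1jl}=t_{Njl}=0$. For each $l_0$, Lemma~\ref{lem:grid} now applies to the positions $(i,j,l_0+i+j)$. Hence $C_1\cap S_0^n$ equals the kernel $Z$ of the coordinatewise map $F$ on $C_1$.

Since $F$ is $K$-linear, we can compute the size $|C_1|/|Z|$ of its image in the variables $X$. There $C_1$ is a direct sum of $2N(N-1)$ lines on disjoint pairs of coordinates, each of the form $\{(X,\zeta X)\}$ or $\{(X,\zeta^2X)\}$. On such a line, $F$ records $\tr(\zeta^eX)$ for $e$ in
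\[ \{0,1,4,6\}\cup\{1,2,5,7\}\qquad\text{or}\qquad\{0,1,4,6\}\cup\{2,3,6,8\}. \]
Each set has seven elements, all less than $9$, so it gives seven $K$-linearly independent functionals. Therefore $|C_1|/|Z|=|K|^{14N(N-1)}=p^{14n-56N}$.

We finish with the Gilbert--Varshamov argument. Let $C\subseteq C_1$ be a maximal $\F_q$-subspace with $C\cap Z=\{0\}$. It is independent in $G^n$. By maximality, every vector of $C_1$ lies in $C+\F_qz$ for some $z\in Z$. So $|C|\ge|C_1|/(q|Z|)=p^{14n-56N-36}$. Padding with zero coordinates gives the stated lower bound for all $n$.

It follows that $\TL(G)=\Theta(G)=p^{14}$. The upper bound rules out attainment for $n\ge2$, and $\aL(G)=1$ because $S\ne\emptyset$.
\end{IEEEproof}

\begin{cor}\label{cor:attain}
A set $A$ of positive integers equals $\{n:\aL(G^n)=\TL(G)^n\}$ for some Cayley graph $G$ on some finite field if and only if one of the following holds:
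\begin{itemize}
\item[(a)] $A$ is empty;
\item[(b)] $A$ contains every positive integer;
\item[(c)] $A$ is nonempty and closed under addition, and $\gcd A\ge2$.
\end{itemize}
\end{cor}

\begin{IEEEproof}
The set of attaining lengths is closed under addition, by direct sums. If its greatest common divisor is $1$, then $\log_q\TL(G)$ is an integer, hence $0$ or $1$. In the first case $\aL(G^n)=1$ for all $n$. In the second, the whole space is independent at some length, so $S=\emptyset$. Either way (b) holds.

Conversely, Theorem~\ref{thm:never} realizes (a), and $S=\emptyset$ realizes (b). In case (c), let $g=\gcd A$. Put $r_n=n/g$ for $n\in A$, and $r_n=\lfloor n/g\rfloor+1$ for all other $n\ge1$. This sequence is nondecreasing, with $r_1=1$. It is also subadditive: equality holds when $a,b\in A$, and otherwise $r_a+r_b$ is an integer greater than $(a+b)/g$. Since $A$ contains all large multiples of $g$, we have $r_n=\lceil n/g\rceil$ for large $n$. Theorem~\ref{thm:all} with $R=1-1/g$ now gives a graph whose attaining lengths are exactly the members of $A$.
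\end{IEEEproof}

\begin{thebibliography}{10}

\bibitem{Shannon}
C.~E. Shannon, ``The zero error capacity of a noisy channel,'' \emph{IRE Trans. Inf. Theory}, vol.~2, no.~3, pp.~8--19, 1956.

\bibitem{GR}
V.~Guruswami and A.~Riazanov, ``Linear Shannon capacity of Cayley graphs,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2021. arXiv:2009.05685.

\bibitem{CFGLS}
A.~R. Calderbank, P.~Frankl, R.~L. Graham, W.-C.~W. Li, and L.~A. Shepp, ``The Sperner capacity of linear and nonlinear codes for the cyclic triangle,'' \emph{J. Algebraic Combin.}, vol.~2, pp.~31--48, 1993.

\bibitem{AL}
N.~Alon and E.~Lubetzky, ``The Shannon capacity of a graph and the independence numbers of its powers,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, no.~5, pp.~2172--2176, 2006.

\bibitem{Chen}
S.~Chen, S.~Chen, Z.~Liang, S.~Mao, and J.~Zuoning, ``Shannon capacity of finite graphs: From finite codes to product laws,'' arXiv:2612.24294, 2026.

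\bibitem{LS}
N.~Lavi and I.~Sason, ``Advances in the Shannon capacity of graphs,'' arXiv:2509.24600, 2025.

\bibitem{BPZ}
P.~Buys, S.~Polak, and J.~Zuiddam, ``A group-theoretic approach to Shannon capacity of graphs and a limit theorem from lattice packings,'' arXiv:2506.14654, 2025.

\bibitem{Erdos}
P.~Erd\H{o}s, ``Extremal problems in number theory,'' in \emph{Proc. Sympos. Pure Math.}, vol.~8, 1965, pp.~181--189.

\bibitem{Rado}
R.~Rado, ``Studien zur Kombinatorik,'' \emph{Math. Z.}, vol.~36, 1933.

\bibitem{BJ}
H.~Bohr and B.~Jessen, ``One more proof of Kronecker's theorem,'' \emph{J. London Math. Soc.}, vol.~7, pp.~274--275, 1932.

\end{thebibliography}
\end{document}
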